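# Rethinking AdaMomentum: A Twofold Exponential Moving Average Adapts to the Long-Run Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMomentum (Wang et al., 2021) is the variant of Adam that accumulates the squared momentum instead of the squared gradient. Its non-convex convergence theorem needs bounded gradients, conditionally unbiased noise and a momentum parameter tending to one, and the bound deteriorates polynomially as the damping term shrinks. We prove a bound that is free of these four restrictions and holds for all constant hyperparameters.

With one setting that uses no information about the noise, the average gradient norm is $O(\sqrt{\bar s}\,T^{-1/4})+\tilde O(T^{-1/3})$, where $\bar s$ is the *long-run* standard deviation of the noise along the trajectory. This covers independent, Markovian and shuffled data. The leading term contains no logarithm, mixing time or gradient bound, and it improves on the noise-agnostic guarantees of AdaGrad and MLMC-AdaGrad. We also prove that no constant setting of Adam's four hyperparameters has this adaptivity.

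## 1 Introduction

Guarantees for stochastic gradient methods on smooth non-convex losses are of two kinds. In the first kind, the stepsize is tuned to the noise. For independent samples of variance $\sigma^2$, SGD reaches gradient norm $O((\Delta L\sigma^2/T)^{1/4})$ to leading order (Ghadimi and Lan, 2013), which is optimal (Arjevani et al., 2023). For Markovian samples, Even (2023) and Beznosikov et al. (2023) use the mixing time $\tau$ and pay $\tau\sigma^2$ in place of $\sigma^2$. For sampling without replacement, a larger stepsize gives the faster rate $T^{-1/3}$ (Mishchenko et al., 2020; Nguyen et al., 2021).

In the second kind, the method must find the scale of the noise by itself. AdaGrad-Norm does so up to logarithms (Ward et al., 2019; Faw et al., 2022). Adam attains the order $T^{-1/4}$ without bounded gradients (Wang et al., 2023). Jiang et al. (2024) give a refined $\ell_1$ bound for coordinatewise AdaGrad. They prove that AdaGrad must lose a logarithmic factor, and they ask whether a further term $\|\sigma\|_1\sqrt{\log T}/T^{1/4}$ in their bound can be improved. MLMC-AdaGrad (Dorfman and Levy, 2022) handles an unknown mixing time at the rate $\tilde O((\tau/T)^{1/4})$, for bounded losses with bounded stochastic gradients.

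For AdaMomentum, the main non-convex theorem of Wang et al. (2021, Section 4.2), which builds on Guo et al. (2021), states that

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\theta_t)\|_2^2\le\frac{Q_1+Q_2\sum_t(1-\beta_{1,t})^2}{\alpha_T(T+1)}.$$

It assumes bounded gradients and unbiased noise, and restricts the stepsize by a power of the damping term $\epsilon$. The bound does not vanish for a fixed $\beta_1$. The proof uses only upper and lower bounds on the denominator, so it cannot distinguish AdaMomentum from Adam. This suggests a question:

*Does accumulating the squared momentum give a convergence guarantee that accumulating the squared gradient cannot give?*

We show that it does. Theorem 1 bounds the error of AdaMomentum for all hyperparameters under dependent noise. Corollary 1 gives one setting whose leading term depends on the noise only through its long-run variance. Proposition 1 shows that Adam has no such setting. Theorem 2 extends the squared-norm bound above, for constant schedules, to dependent noise.

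**Notation.** Squares, roots, quotients and inequalities of vectors are elementwise. For $L\in(0,\infty)^d$ put $\|x\|_L^2=\sum_iL_ix_i^2$ and $\|x\|_*^2=\sum_ix_i^2/L_i$. The stochastic gradient at $\theta_t$ is $g_t=\nabla f(\theta_t)+\xi_t$. It is adapted to a filtration $(\mathcal F_t)$, and $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$. The memory lengths of the two exponential moving averages (EMAs) are

$$H=\frac1{1-\beta_1},\qquad K=\frac1{1-\beta_2}.$$

The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Algorithm

**Preliminaries & Motivation.** A method with small steps responds to sums of many noise terms. For stationary noise with summable autocovariances $c_k$, a sum of $n$ terms has variance $ns^2+o(n)$, where $s^2=\sum_{k\in\mathbb Z}c_k$ is the long-run variance. It equals $c_0$ for independent samples. For a Markov chain it can lie anywhere between $0$ and order $\tau\sigma^2$. Under shuffling the noise cancels over each epoch, so the long-run variance is $0$. Table 1 compares what noise-agnostic methods pay.

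*Table 1: Terms of order $T^{-1/4}$, up to logarithms, in bounds on the gradient norm. Here $F$ bounds $|f|$ and $G$ bounds the stochastic gradients. The second row is in $\ell_2$ and the others are in $\ell_1$. Remark 1 gives the $\ell_2$ form of our bound.*

| Method | Data | Leading terms |
|---|---|---|
| AdaGrad (Jiang et al., 2024) | independent | $\left(\frac{\Delta\lVert L\rVert_1\lVert\sigma\rVert_1^2\log T}{T}\right)^{1/4}+\frac{\lVert\sigma\rVert_1\sqrt{\log T}}{T^{1/4}}$ |
| MLMC-AdaGrad (Dorfman and Levy, 2022) | Markovian | $\left(\frac{(F+L+G)^2G^2\tau}{T}\right)^{1/4}\mathrm{polylog}\,T$ |
| **AdaMomentum (Corollary 1)** | independent, Markovian, shuffled | $\left(\frac{\Delta\lVert L\rVert_1\lVert\bar s\rVert_1^2}{T}\right)^{1/4}$ |

**Detailed Algorithm.** Fix $\theta_1\in\mathbb R^d$, $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $m_0=v_0=0$, AdaMomentum iterates

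$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)m_t^2+\epsilon,\qquad\theta_{t+1}=\theta_t-\alpha\frac{m_t}{\sqrt{v_t}}.\tag{1}$$

As in the analysis of Wang et al. (2021), the bias corrections are left out. Hyperparameters are constant during a run but may depend on $T$. We measure the error by

$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|_1 .$$

## 3 Why Square the Momentum?

### 3.1 The Denominator Estimates the Long-Run Variance

This subsection is intuition and is not used in the proofs. Suppose the gradient is small and the noise is stationary. Adam's accumulator is then close to $c_0$, whatever the correlations are. AdaMomentum's accumulator is close to

$$\operatorname{Var}(m_t)\approx\frac{1-\beta_1}{1+\beta_1}\sum_k\beta_1^{|k|}c_k\approx\frac{s^2}{2H}.$$

It is an exponentially weighted relative of the batch-means estimator (Flegal and Jones, 2010). With $\alpha\propto1/\sqrt{HT}$, the effective stepsize $\alpha/\sqrt{v_t}$ is proportional to $1/(s\sqrt T)$. This is the stepsize one would choose if $s$ were known.

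### 3.2 Adam Cannot Adapt to the Long-Run Variance

Consider losses on $\mathbb R$ with $1$-Lipschitz derivative, $\theta_1=0$ and $f(0)-\inf f\le1$. Let $\mathcal E_T^{\rm mart}$ be the supremum of $\mathcal E_T$ over these losses and all martingale difference noises with conditional variance at most $1$. Let $\mathcal E_T^{\rm bal}$ be the supremum when the noise is instead *balanced*, meaning deterministic with all interval sums in $[-2,2]$.

**Proposition 1.**

(i) *One hyperparameter setting of AdaMomentum gives both $\mathcal E_T^{\rm mart}=O(T^{-1/4})$ and $\mathcal E_T^{\rm bal}=O(T^{-1/3})$.*

(ii) *Run Adam (Kingma and Ba, 2015), with its bias corrections, using any $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $\epsilon\ge0$ that depend on $T$. If $\mathcal E_T^{\rm mart}=O(T^{-1/4})$, then $\liminf_{T\to\infty}T^{1/4}\mathcal E_T^{\rm bal}>0$.*

Thus a setting of Adam that is rate-optimal for unbiased noise gains nothing in rate when the noise cancels. The proof is in Appendix A.

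## 4 Convergence Analysis of AdaMomentum

### 4.1 Convergence under Dependent Noise

**Assumption 1.** $f(\theta_1)-\inf f\le\Delta$, and $\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|_L$ for all $x,y$.

Ordinary smoothness is the case of equal $L_i$. In the next assumption, $\xi_t^r$ is the noise that would be seen if the iterate were frozen at $\theta_{r+1}$.

**Assumption 2.** There are an integer $B\ge1$ and deterministic vectors $s,w,\mu\ge0$ with the following property. For every $r\ge0$ there are random vectors $(\xi_t^r)_{t>r}$ and an $\mathcal F_r$-measurable vector $0\le s_r\le s$ such that:

(a) $\|\xi_t-\xi_t^r\|_*\le2\|\theta_t-\theta_{r+1}\|_L$ for all $t>r$;

(b) $\big(\mathbb E_r(\sum_{t\in I}\xi_t^r)^2\big)^{1/2}\le s_r\sqrt{|I|}+w$ for every finite integer interval $I\subset(r,\infty)$;

(c) $|\mathbb E_r\sum_{t\in I}\xi_t^r|\le\mu$ for every finite integer interval $I\subset(r+B,\infty)$.

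Appendix B.4 verifies this assumption, for every $B$, in three standard models.

1. **Unbiased noise.** Suppose $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\xi_t^2\le\sigma^2$. Then $s_r=s=\sigma$ and $w=\mu=0$.

2. **Markovian data.** Let $g_t=g(\theta_t,Z_t)$, where the chain $(Z_t)_{t\ge0}$ has kernel $\mathcal P$, stationary law $\pi$ and any initial law. Suppose $\sup_z\|\mathcal P^k(z,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}$ for an integer $\tau\ge1$, and
$$\mathbb E_\pi g(\theta,Z)=\nabla f(\theta),\qquad|g(\theta,z)-\nabla f(\theta)|\le\sigma,\qquad\|g(x,z)-g(y,z)\|_*\le\|x-y\|_L.\tag{2}$$
Let $s(\theta)^2\le8\tau\sigma^2$ be the long-run variance of $g(\theta,Z_t)$ at a fixed $\theta$. Then $s_r=s(\theta_{r+1})$, $s=\sup_\theta s(\theta)$, $w=7\tau\sigma$ and $\mu=4\tau\sigma2^{-\lfloor B/\tau\rfloor}$.

3. **Shuffled data.** Suppose (2) holds with $\pi$ uniform on $n$ samples, and each epoch visits the samples in an arbitrary order. Then $s=0$ and $w=\mu=n\sigma$.

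Define

$$\bar s=\Big(\frac1T\sum_{r=0}^{T-1}\mathbb Es_r^2\Big)^{1/2},\qquad\nu=\frac s{\sqrt H}+\frac wH,\qquad\bar\nu=\frac{\bar s}{\sqrt H}+\frac wH,\qquad\lambda=\sqrt{K\epsilon},$$

$$\Gamma=\sqrt{2\Delta\|L\|_1}+\alpha T\sqrt K\|L\|_1+\|s+w\|_\infty,\qquad\Lambda=1+\frac KT\Big(1+\log\big(K+\Gamma^2/\epsilon\big)\Big).$$

**Theorem 1.** *Let $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$ be arbitrary. Suppose Assumptions 1 and 2 hold with $B\ge H$. Then (1) satisfies*

$$\mathcal E_T\le C\Big(R+\sqrt{R\,(\|\bar\nu\|_1+d\lambda)}\Big),$$

*where*

$$R=\frac\Delta{\alpha T}+\Lambda\Big(\alpha B\|L\|_1+\sqrt{\min\{1,B/K\}}\,\|\nu\|_1+\frac{\|\mu\|_1}H\Big).$$

The theorem needs no gradient bound, no stepsize restriction and no relation between $\beta_1$ and $\beta_2$. A small $\epsilon$ costs only a logarithm, multiplied by $K/T$. For unbiased noise and $B=\lceil H\rceil$, the noise term in $R$ has order $\Lambda\|\sigma\|_1/\sqrt{\max\{H,K\}}$. So it is enough that *either* decay parameter tends to one.

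**Corollary 1.** *Fix $T\ge3$, an integer $1\le H\le T$ and any $D>0$. Set*

$$\alpha=\frac D{\sqrt{HT}},\qquad\beta_1=1-\frac1H,\qquad\beta_2=1-\frac{\log T}T,\qquad\epsilon=\frac1{d^2T^3}.$$

*Suppose Assumptions 1 and 2 hold with $B=H$, and that $d,D,\Delta,\|L\|_1,\|s+w\|_\infty\le T^{10}$. Put $M=\Delta/D+D\|L\|_1$, $S=\|s\|_1+\|w\|_1/\sqrt H$ and $\bar S=\|\bar s\|_1+\|w\|_1/\sqrt H$. Then*

$$\mathcal E_T\le C\left(\frac{\sqrt{M\bar S}}{T^{1/4}}+M\sqrt{\frac HT}+S\Big(\frac{\log T}{HT}\Big)^{1/4}+\frac{\|\mu\|_1}H+\frac{\sqrt{S\|\mu\|_1}}{H^{3/4}}+\frac1T\right).\tag{3}$$

*In particular, for $H=\lceil T^{1/3}\rceil$, in each of the three models,*

$$\mathcal E_T\le C\left(\frac{\sqrt{M\|\bar s\|_1}}{T^{1/4}}+\frac{M+\|w\|_1+\|s\|_1\log^{1/4}T}{T^{1/3}}+\frac1T\right).\tag{4}$$

The hyperparameters do not depend on the noise or on which model generates it. The choice $D=\sqrt{\Delta/\|L\|_1}$ gives the last row of Table 1. The AdaGrad row uses the corresponding tuning.

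For **independent data**, the leading term has neither the logarithm nor the extra $\|\sigma\|_1T^{-1/4}$ term of the AdaGrad bound. Jiang et al. (2024, Theorem 3.2) prove that undamped AdaGrad has worst-case error $\Omega((\log T/T)^{1/4})$, for every stepsize, under the same assumptions. AdaMomentum is therefore asymptotically faster in the worst case. If nearly noiseless problems matter more, $H=\lceil\log^2T\rceil$ in (3) keeps the same leading term and has noiseless error $O(\log T/\sqrt T)$.

For **Markovian data**, the mixing time appears explicitly only in the $T^{-1/3}$ term. The leading term uses the long-run variance at the points actually visited, which can be far below $\tau\sigma^2$. Unlike Dorfman and Levy (2022), we need neither a bounded loss nor bounded gradients. We do need Lipschitz sample gradients, which they do not.

For **shuffled data**, the first term of (4) vanishes. The same setting then attains the exponent $1/3$ of tuned incremental gradient descent, though with a worse dependence on $n$.

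**Remark 1.** Group the coordinates into $d$ blocks, and let each block share one accumulator fed with the squared Euclidean norm of its momentum. The proofs of Theorem 1 and Corollary 1 apply unchanged, with absolute values read as block norms and products as inner products. With a single block and unbiased noise, the leading term is the dimension-free bound $C(\Delta L\sigma^2/T)^{1/4}$ on the Euclidean gradient norm. This matches the lower bound of Arjevani et al. (2023): for $\delta$ below a constant multiple of $\sqrt{\Delta L}$, every algorithm needs $\Omega(\Delta L\sigma^2\delta^{-4})$ queries in the worst case to reach $\mathbb E\|\nabla f\|_2\le\delta$. We do not claim minimax optimality within models 2 and 3.

### 4.2 Convergence in Squared Norm

The same decomposition gives a dimension-free bound in the criterion of Wang et al. (2021).

**Theorem 2.** *Suppose Assumption 1 holds with all $L_i=L_0$, Assumption 2(a,b) holds, and $\|\nabla f\|_\infty\le G$. If $\alpha\le\sqrt\epsilon/(324L_0H)$, then*

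$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|_2^2\le C(G+\lambda)\Big(\frac\Delta{\alpha T}+\frac{\|\nu\|_2^2}{\sqrt\epsilon}\Big).$$

For fixed $\beta_2$ and $\epsilon$, taking $H=\sqrt T$ and the largest allowed $\alpha$ gives $O(1/\sqrt T)$. This is the rate of the original theorem for constant schedules, now under dependent noise. The original proof also uses an almost sure bound on $g_t$, which is not needed here. The proofs for this section are in Appendix B.

## 5 Conclusion

We have strengthened the non-convex theory of AdaMomentum in four ways: **1)** the bound holds for all constant hyperparameters without bounded gradients; **2)** it covers dependent data; **3)** one noise-agnostic setting has a logarithm-free leading term governed by the long-run variance; **4)** Adam provably lacks this adaptivity. Our guarantees are in expectation and for a fixed horizon. Time-varying schedules and the bias-corrected form of AdaMomentum are not treated here.

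## Appendix A. Technical Details of Subsection 3.2

Part (i) of Proposition 1 follows from (3) with $D=1$ and $H=\lceil T^{1/3}\rceil$. Take $\xi_t^r=\xi_t$, with $(s,w,\mu)=(1,0,0)$ for martingale noise and $(0,2,2)$ for balanced noise. We now prove (ii). Notation in this appendix is local to it.

### A.1 Preliminaries

All our instances have $g_t\in\{-1,1\}$. Adam's corrected second moment then equals $1$, and its update is

$$\theta_{t+1}=\theta_t-\frac\eta{n_t}\sum_{j\le t}\beta^{t-j}g_j,\qquad\beta=\beta_1,\quad\eta=\frac\alpha{1+\epsilon},\quad n_t=\sum_{k=0}^{t-1}\beta^k.$$

Put $n=n_T$. The sequence $n_t$ is nondecreasing and concave, and for $t\le T$,

$$n\le T,\qquad(1-\beta)n\le1,\qquad n_t\ge nt/T,\qquad n_t\ge\tfrac12\min\{t,n\}.$$

The last bound follows from $n_t\ge H(1-\exp(-t/H))$ and $n\le H$.

We use sigma-delta rounding. Given numbers $h_t\in[-1,1]$, put $\Xi_0=0$. Choose $g_t=-1$ if $\Xi_{t-1}-1-h_t\ge0$, and $g_t=1$ otherwise. Set $\xi_t=g_t-h_t$ and $\Xi_t=\Xi_{t-1}+\xi_t$. By induction $\Xi_t\in[0,2]$, so $\xi$ is balanced.

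Let $y_t=\sum_{j\le t}\beta^{t-j}\xi_j$. This is a convex combination of interval sums of $\xi$, so $|y_t|\le2$. Also $\sum_{j\le t}y_j=\sum_{k<t}\beta^k\Xi_{t-k}\ge0$. Abel summation therefore gives $\sum_{j\le t}y_j/n_j\ge0$.

### A.2 Proof of Proposition 1(ii)

Suppose, for a contradiction, that $\mathcal E_T^{\rm mart}=O(T^{-1/4})$ and $\mathcal E_T^{\rm bal}=o(T^{-1/4})$ along a sequence $T\to\infty$. All limits are taken along this sequence.

**Step 1: the stepsize must be large.** Put $\gamma=\min\{1,(2\eta T)^{-1/2}\}$. Let $f'=-\gamma$ on $(-\infty,1/(2\gamma)]$, after which $f'$ rises with slope $1$ to $0$ and stays there. Then $f(0)-\inf f=(1+\gamma^2)/2\le1$.

Use the noise obtained by rounding $h_t\equiv-\gamma$. By induction,

$$\theta_{t+1}=\eta\gamma t-\eta\sum_{j\le t}y_j/n_j\le\eta\gamma T\le\frac1{2\gamma}.$$

So $|f'(\theta_t)|=\gamma$ throughout, and $\mathcal E_T^{\rm bal}\ge\gamma$. Hence

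$$\eta\sqrt T\to\infty.\tag{5}$$

**Step 2: the momentum memory must be long.** Put $N=\lceil\max\{1/\eta,\sqrt{n/\eta}\}\rceil$. By (5), $N\le T/4$ for large $T$. Define

$$V^2=\sum_{k=1}^N(\eta n_k/n)^2,\qquad\ell=4V,\qquad\gamma=\frac1{40\sqrt N}.$$

For $k\ge N/2$ we have $n_k\ge\min\{N,n\}/4$. Therefore

$$\ell\ge\eta\sqrt{N/2}\,\min\{1,N/n\}\ge(2N)^{-1/2}\ge\gamma.$$

So $f(\theta)=-\gamma\ell\cos(\theta/\ell)$ is an admissible loss. Let $g_t=\pm1$ with conditional mean $f'(\theta_t)$.

Fix $3T/4\le t<T$ and condition on $\mathcal F_{t-N}$. Then $\theta_{t+1}=X-\sum_{j=t-N+1}^tb_jg_j$, where $X$ is fixed and $b_j=\eta\sum_{k=j}^t\beta^{k-j}/n_k$. In this range $n/2\le n_k\le n$, so $V^2\le\sum_jb_j^2\le4V^2$.

Suppose first that these $N$ signs are independent and fair. Since $2b_j/\ell\le1$ and $\cos x\le\exp(-x^2/2)$ on $[0,1]$,

$$\mathbb E\sin^2(\theta_{t+1}/\ell)\ge\frac12\Big(1-\prod_j\cos(2b_j/\ell)\Big)\ge\frac{1-\exp(-1/8)}2>\frac1{20}.$$

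Under the true law, each sign has conditional Kullback–Leibler divergence at most $\gamma^2$ from a fair sign. By the chain rule and Pinsker's inequality, the two laws are within total variation distance $\sqrt{N\gamma^2/2}<1/40$. Hence $\mathbb E|f'(\theta_{t+1})|\ge\gamma/40$, and $\mathcal E_T^{\rm mart}=\Omega(N^{-1/2})$.

It follows that $N=\Omega(\sqrt T)$. Since $1/\eta=o(\sqrt T)$ by (5), we obtain

$$\eta T/n=O(1),\qquad\text{and hence}\qquad\eta=O(1),\quad n/\sqrt T\to\infty.\tag{6}$$

**Step 3: a long memory carries the iterate over ripples.** We prescribe a trajectory and then interpolate a loss through it, as in resisting-oracle arguments such as those of Jiang et al. (2024). Put

$$\gamma=T^{-1/4},\qquad\delta=\frac1{2\sqrt{\eta T}},\qquad Y=\frac{\delta n}{16},\qquad\omega=\frac\gamma Y,\qquad t_0=\lceil T/2\rceil.$$

By (5) and (6), $\delta=o(\gamma)$ and, for large $T$, $\delta n\ge T^{1/4}$. Consequently $\omega\to0$ and $\omega T\ge\omega n\to\infty$.

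Let $Y_t=0$ for $t\le t_0$, and $Y_t=Y(1-\cos\omega(t-t_0))$ afterwards. Define

$$k_t=Y_t-\beta Y_{t-1},\qquad h_t=-\delta+k_t.$$

We have $0\le(1-\beta)Y_t\le\delta/8$. For large $T$ this gives $|k_t|,|h_t|\le2\gamma$. Moreover, $|h_{t+1}-h_t|\le Y\omega^2+\gamma/n\le2\gamma\omega$.

Feed Adam the rounded signs of $(h_t)$. Its steps are

$$\theta_{t+1}-\theta_t=\eta\big(\delta-(Y_t+y_t)/n_t\big).$$

For large $T$ the steps are positive when $t\ge T/4$, and lie in $[\eta\delta/2,3\eta\delta/2]$ when $t\ge t_0$. Also $\sum_{t\le T}|y_t|/n_t\le2T(1+\log T)/n=o(\delta T)$. So $\theta_t=\eta\delta(t+o(T))$ uniformly for $t\le t_0$. Together these facts give $\theta_t\le\theta_{t_0}$ for all $t\le t_0$.

Define $f'=-\delta$ on $(-\infty,\theta_{t_0}]$. Interpolate the values $f'(\theta_t)=h_t$ linearly for $t_0\le t\le T$. Beyond $\theta_T$, let $f'$ go to $0$ with slope $\pm1$ and stay there. The interpolation slopes are at most $4\gamma\omega/(\eta\delta)=256\sqrt T/n\to0$ in absolute value, so $f'$ is $1$-Lipschitz. On this loss, with the balanced noise $\xi$, Adam follows exactly the prescribed trajectory.

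It remains to check the initial gap. Put $\bar k_t=(k_t+k_{t+1})/2$. For $t_0\le J<T$, with sums over $t_0\le t\le J$,

$$f(0)-f(\theta_{J+1})=\delta\theta_{J+1}-\eta\delta\sum\bar k_t+\eta\sum\frac{\bar k_tY_t}{n_t}+\eta\sum\frac{\bar k_ty_t}{n_t}.$$

- The first term is at most $\frac32\eta\delta^2T$.
- Interval sums of $k_t$ have absolute value at most $2Y+\delta T/8\le\delta T/4$. So the second term is at most $\frac14\eta\delta^2T$.
- We have $2\bar k_tY_t=Y_{t+1}Y_t-Y_tY_{t-1}+(1-\beta)Y_t(Y_t+Y_{t-1})$. So the partial sums of $\bar k_tY_t$ are at most $6Y^2T/n$. By Abel summation with $1/n_t\le2/n$, the third term is at most $12\eta Y^2T/n^2\le\frac14\eta\delta^2T$.
- The fourth term is at most $8\gamma\eta T/n=o(1)$, by (6).

Since $\eta\delta^2T=1/4$, the total is at most $1/2+o(1)$. The loss decreases on $(-\infty,\theta_{t_0}]$. It varies by $o(1)$ between consecutive later iterates and beyond $\theta_T$. Thus $f(0)-\inf f\le1$ for large $T$.

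Finally, since $\omega\to0$ and $\omega T\to\infty$,

$$\mathcal E_T^{\rm bal}\ge\frac1T\sum_t|h_t|\ge\frac1T\sum_t|Y_t-Y_{t-1}|-2\delta=\Big(\frac1\pi-o(1)\Big)T^{-1/4}.$$

This is the required contradiction. ∎

## Appendix B. Proofs in Section 4

Several ingredients are adapted from earlier work.

- The momentum tracking argument follows Cutkosky and Mehta (2020) and Guo et al. (2021).
- The logarithmic bound on squared updates follows Défossez et al. (2022).
- Comparison with a decorrelated denominator goes back to Ward et al. (2019).
- Freezing the iterate is standard for dependent data (Duchi et al., 2012; Even, 2023).
- The final self-bounding step follows Wang et al. (2023) and Jiang et al. (2024).

The additional step is Lemma 3. It decorrelates whole blocks of noise from the denominator and charges the error to the total variation of the denominator's logarithm.

### B.1 Useful Lemmas

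Write $h_t=\nabla f(\theta_t)$ and $u_t=m_t/\sqrt{v_t}$. Gradients, noises, momenta, updates and the error arrays below are set to zero at times $t\le0$. An unindexed sum runs over $1\le t\le T$ and $1\le i\le d$.

Fix an integer $B\ge H$ and a deterministic vector $\rho\ge\alpha BL$. Put $P_t=\sqrt{v_t+\rho^2}$. For random arrays $x,y$ define

$$\langle x,y\rangle_P=\mathbb E\sum\frac{x_{t,i}y_{t,i}}{P_{t,i}},\qquad\|x\|_P^2=\langle x,x\rangle_P,\qquad\|x\|_\rho^2=\mathbb E\sum\frac{x_{t,i}^2}{\rho_i}.$$

Then $\|x\|_P\le\|x\|_\rho$. From (1), $P_t\ge\sqrt{\beta_2}P_{t-1}$. If $K\ge2$, this gives

$$P_{t-k}\le\exp(k/K)P_t\qquad(t>k).\tag{7}$$

**Lemma 1.** *For each coordinate, $\mathbb E\sum_tu_{t,i}^2\le\Lambda T$. If $K\ge2$, then for every $k\ge1$,*

$$\mathbb E\sum_{k<t\le T}\Big(\frac{P_{t-k,i}}{P_{t,i}}-1\Big)^2\le2k\exp(2k/K)\frac{\Lambda T}K.$$

*Proof.* We have $|u_{t,i}|\le\sqrt K$, and Assumption 1 gives $\|h_1\|_*^2\le2\Delta$. Hence $|h_{t,i}|\le\sqrt{2\Delta\|L\|_1}+\alpha T\sqrt K\|L\|_1$. Assumption 2(a) gives $\xi_t=\xi_t^{t-1}$, so $\mathbb E\xi_t^2\le(s+w)^2$. Thus $\mathbb Em_{t,i}^2\le\Gamma^2$. By Jensen's inequality,

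$$\mathbb E\log(v_{T,i}/\epsilon)\le\log(K+\Gamma^2/\epsilon).\tag{8}$$

Drop the index $i$. For $t\ge2$,

$$u_t^2/K\le1-\beta_2v_{t-1}/v_t\le1/K+\beta_2\log(v_t/v_{t-1}).$$

Summing, and using $u_1^2\le K$ and $v_1,v_T\ge\epsilon$, gives $\sum_tu_t^2\le T+K(1+\log(v_T/\epsilon))$. The first claim follows from (8).

Let $y_t=\log(P_t/P_{t-1})$. By (7), $y_t\ge-1/K$. Also $P_T^2/P_1^2\le v_T/\epsilon$. Therefore

$$\mathbb E\sum_{t=2}^T|y_t|\le\mathbb E\log(P_T/P_1)+2T/K\le2\Lambda T/K.$$

For $x>0$ we have both $|x-1|\le\max\{1,x\}$ and $|x-1|\le\max\{1,x\}|\log x|$. Multiply these at $x=P_{t-k}/P_t$ and use (7). This gives $(x-1)^2\le\exp(2k/K)\sum_{j=t-k+1}^t|y_j|$. Summing over $t$ proves the second claim. ∎

We next split the momentum into blocks. Note that $\beta_1^B\le\exp(-1)$. Define probability weights

$$\kappa_k=\frac{\beta_1^k}{H(1-\beta_1^B)}\quad(0\le k<B),\qquad a_l=(1-\beta_1^B)\beta_1^{lB}\le\exp(-l)\quad(l\ge0).$$

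For $t\ge1$ put $r(t)=\max\{t-2B,0\}$ and

$$\bar g_t=\sum_{k<B}\kappa_kg_{t-k}=\frac{m_t-\beta_1^Bm_{t-B}}{1-\beta_1^B},\qquad\zeta_t=\sum_{k<B}\kappa_k\xi_{t-k}^{r(t)},\qquad q_t=\bar g_t-h_t-\zeta_t.$$

Write $h_t^{(k)}=h_t-h_{t-k}$. Since $m_t=\sum_la_l\bar g_{t-lB}$,

$$m=h+p+z,\qquad p_t=\sum_la_l\big(q_{t-lB}-h_t^{(lB)}\big),\qquad z_t=\sum_la_l\zeta_{t-lB}.\tag{9}$$

**Lemma 2.** *Let $Q\ge\Delta/\alpha+\mathbb E\sum\rho_iu_{t,i}^2$. Then:*

(i) $\mathbb E\sum h_{t,i}u_{t,i}\le Q$.

(ii) *For $j\ge1$ and $0\le k\le jB$, $\|h^{(k)}\|_\rho\le3j\sqrt Q$. Also $\|q\|_\rho\le7\sqrt Q$ and $\|p\|_\rho\le9\sqrt Q$.*

(iii) *$(\mathbb E_{r(t)}\zeta_t^2)^{1/2}\le2(s_{r(t)}/\sqrt H+w/H)\le2\nu$. If Assumption 2(c) holds and $t>2B$, then also $|\mathbb E_{t-2B}\zeta_t|\le2\mu/H$.*

*Proof.* Put $U=\mathbb E\sum_t\|u_t\|_L^2$, so that $\Delta/\alpha+\alpha BU\le Q$.

(i) Sum the descent inequality $f(\theta_{t+1})\le f(\theta_t)-\alpha\langle h_t,u_t\rangle+\frac{\alpha^2}2\|u_t\|_L^2$.

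(ii) Every array satisfies $\|x\|_\rho^2\le(\alpha B)^{-1}\mathbb E\sum_t\|x_t\|_*^2$. By smoothness,

$$\|h_t^{(k)}\|_*\le\alpha\sum_{b=1}^k\|u_{t-b}\|_L+\sqrt{2\Delta}\,\mathbf 1\{t\le k\}.$$

Minkowski's inequality gives $\|h^{(k)}\|_\rho\le(k\alpha\sqrt U+\sqrt{2k\Delta})/\sqrt{\alpha B}\le3j\sqrt Q$.

Next, $q_t=\sum_k\kappa_k\big(\xi_{t-k}-\xi_{t-k}^{r(t)}-h_t^{(k)}\big)$. By Assumption 2(a),

$$\|\xi_{t-k}-\xi_{t-k}^{r(t)}\|_*\le2\alpha\sum_{b=1}^{2B}\|u_{t-b}\|_L.$$

Hence $\|q\|_\rho\le4\sqrt{\alpha BU}+3\sqrt Q\le7\sqrt Q$. Finally, $\sum_lla_l=\beta_1^B/(1-\beta_1^B)<2/3$, so $\|p\|_\rho\le\sum_la_l(7+3l)\sqrt Q\le9\sqrt Q$.

(iii) Let $J$ be an auxiliary random length in $\{1,\dots,B\}$ with $\Pr(J>k)=\beta_1^k$ for $k<B$. Then $\mathbb EJ\le H$, and for any sequence $x$,

$$\sum_{k<B}\beta_1^kx_{t-k}=\mathbb E_J\sum_{k<J}x_{t-k}.$$

So $\zeta_t$ is an average of interval sums of $\xi^{r(t)}$, multiplied by a factor at most $2/H$. The first claim follows from Assumption 2(b), Minkowski's inequality and $\mathbb E\sqrt J\le\sqrt H$. If $t>2B$, these intervals lie in $(r(t)+B,\infty)$, and Assumption 2(c) gives the second claim. ∎

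For Lemma 3 and Theorem 1, choose

$$\rho=\alpha BL+\sqrt{\min\{1,B/K\}}\,\nu+\mu/H,\qquad Q=\Delta/\alpha+\Lambda T\|\rho\|_1=TR.$$

By Lemma 1, this $Q$ is admissible in Lemma 2. Put $A=\|h\|_P^2$, which is finite because $h$ is bounded.

**Lemma 3.** $|\langle h,z\rangle_P|\le C(Q+\sqrt{AQ})$.

*Proof.* If $K<4B$, then $\rho\ge\nu/2$. Lemma 2(iii) gives $\|z\|_P\le\|\zeta\|_\rho\le4\sqrt Q$, and Cauchy–Schwarz finishes the proof.

Suppose now that $K\ge4B$. We first bound the block noise relative to the denominator. By (7) and the second formula for $\bar g_t$, we have $|\bar g_t|/P_t\le2|u_t|+|u_{t-B}|$. Since $\zeta=\bar g-h-q$ and $P\ge\rho$,

$$\Big(\mathbb E\sum\frac{\rho_i\zeta_{t,i}^2}{P_{t,i}^2}\Big)^{1/2}\le3\sqrt Q+\sqrt A+\|q\|_\rho\le10\sqrt Q+\sqrt A.\tag{10}$$

Fix $l\ge0$, and put $k=(l+2)B$ and $r=t-k$. In each coordinate,

$$\frac{h_t\zeta_{t-lB}}{P_t}=\frac{h_t^{(k)}\zeta_{t-lB}}{P_t}+\frac{h_r\zeta_{r+2B}}{P_r}\Big(\frac{P_r}{P_t}-1\Big)+\frac{h_r\zeta_{r+2B}}{P_r}.$$

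The last two terms are absent when $r\le0$. Let $I_1,I_2,I_3$ be the expected sums of the three terms over $t$ and $i$.

For $I_1$, (7) gives $1/P_t\le\exp(l/4)/P_{t-lB}$ when $t>lB$. Cauchy–Schwarz, Lemma 2(ii) and (10) then give

$$|I_1|\le3(l+2)\exp(l/4)\sqrt Q\,\big(10\sqrt Q+\sqrt A\big).$$

For $I_2$, note that $h_r$ and $P_r$ are $\mathcal F_r$-measurable. By Lemma 2(iii),

$$\mathbb E\frac{h_{r,i}^2\zeta_{r+2B,i}^2}{P_{r,i}^2}\le\frac{4\nu_i^2}{\rho_i}\,\mathbb E\frac{h_{r,i}^2}{P_{r,i}}.$$

Apply Cauchy–Schwarz within each coordinate and then across coordinates. Lemma 1 and $\nu_i^2B/K\le\rho_i^2$ yield

$$|I_2|\le\sqrt A\Big(\sum_i\frac{4\nu_i^2}{\rho_i}\,2k\exp(2k/K)\frac{\Lambda T}K\Big)^{1/2}\le\sqrt{8(l+2)}\exp\Big(\frac{l+2}4\Big)\sqrt{AQ}.$$

For $I_3$, condition on $\mathcal F_r$ and use Lemma 2(iii) with $\mu/H\le\rho\le P_r$:

$$|I_3|\le2\,\mathbb E\sum\frac{|h_{t,i}|\sqrt{\rho_i}}{\sqrt{P_{t,i}}}\le2\sqrt{AQ}.$$

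Multiply these three bounds by $a_l\le\exp(-l)$ and sum over $l$. The series converge to absolute constants. ∎

### B.2 Proof of Theorem 1

We first bound $A$. Since $0\le P_t-\sqrt{v_t}\le\rho\le P_t$,

$$\Big|\frac{m_t}{P_t}-u_t\Big|\le\frac{\rho|u_t|}{P_t}\le\frac{\sqrt\rho\,|u_t|}{\sqrt{P_t}}.$$

Lemma 2(i) and Cauchy–Schwarz give $\langle h,m\rangle_P\le Q+\sqrt{AQ}$. By (9), Lemma 2(ii) and Lemma 3,

$$A=\langle h,m\rangle_P-\langle h,p\rangle_P-\langle h,z\rangle_P\le C(Q+\sqrt{AQ}).$$

Hence $A\le CQ$.

We next bound the denominators. For an array $x$, define

$$N_t(x)=\Big((1-\beta_2)\sum_{j\le t}\beta_2^{t-j}x_j^2\Big)^{1/2}.$$

In each coordinate this is a seminorm. Exchanging the order of summation, and using $P_t\ge\beta_2^{(t-j)/2}P_j$ for the second inequality, gives

$$\sum_tN_t(x)^2\le\sum_tx_t^2,\qquad\sum_t\frac{N_t(x)^2}{P_t}\le2\sum_t\frac{x_t^2}{P_t}.\tag{11}$$

By (1) and (9), $P_t\le\rho+\lambda+N_t(z)+N_t(h+p)$. Also $N_t(h+p)\le P_t/2+N_t(h+p)^2/(2P_t)$. Therefore

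$$P_t\le2\rho+2\lambda+2N_t(z)+N_t(h+p)^2/P_t.\tag{12}$$

At most $\min\{2B,T\}$ times $t\le T$ have $r(t)=0$, and the other values of $r(t)$ are distinct. Moreover, $\min\{1,B/T\}\le\Lambda\min\{1,B/K\}$, because $\Lambda\ge\max\{1,K/T\}$. So (11), Minkowski's inequality and Lemma 2(iii) give, in each coordinate,

$$\frac1T\mathbb E\sum_tN_t(z)\le\Big(\frac1T\mathbb E\sum_t\zeta_t^2\Big)^{1/2}\le2\bar\nu+2\nu\sqrt{\min\{1,2B/T\}}\le2\bar\nu+3\Lambda\rho.$$

Now sum (12), using (11) and $\|h+p\|_P^2\le CQ$:

$$\mathbb E\sum P_{t,i}\le CQ+4T\|\bar\nu\|_1+2Td\lambda.$$

By Cauchy–Schwarz, $T\mathcal E_T\le\big(A\,\mathbb E\sum P_{t,i}\big)^{1/2}$. Substituting $A\le CQ$ and $Q=TR$ completes the proof. ∎

### B.3 Proof of Corollary 1

Here $K=T/\log T$ and $d\lambda\le1/T$. The size conditions give $\log(K+\Gamma^2/\epsilon)\le C\log T$, so $\Lambda\le C$. Also $\|\nu\|_1=S/\sqrt H$ and $\|\bar\nu\|_1=\bar S/\sqrt H\le\|\nu\|_1$. Hence

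$$R\le C\Big(M\sqrt{H/T}+\|\nu\|_1\sqrt{\min\{1,H/K\}}+\|\mu\|_1/H\Big),$$

$$\sqrt{R\|\bar\nu\|_1}\le C\Big(\frac{\sqrt{M\bar S}}{T^{1/4}}+\|\nu\|_1(H/K)^{1/4}+\frac{\sqrt{S\|\mu\|_1}}{H^{3/4}}\Big).$$

Since $\sqrt{\min\{1,x\}}\le x^{1/4}$ and $\sqrt{Rd\lambda}\le R+1/T$, Theorem 1 gives (3).

Now let $H=\lceil T^{1/3}\rceil$. In all three models, $\mu\le w$ and

$$\|s\|_1\|\mu\|_1\le C\|w\|_1^2/\sqrt H.$$

In models 1 and 3 the left side is zero. In model 2, use $s\le\sqrt{8\tau}\,\sigma$ and $2^{-\lfloor H/\tau\rfloor}\le2\sqrt{\tau/H}$.

Both terms of (3) that contain $\mu$ are therefore at most $C\|w\|_1/H$. The contribution of $w$ to the first term is at most $\sqrt{M\|w\|_1}\,T^{-1/3}\le(M+\|w\|_1)T^{-1/3}$. Its contribution to the third term is at most $C\|w\|_1T^{-1/3}$. This proves (4). ∎

### B.4 Verification of the Three Noise Models

**Model 1.** Take $\xi_t^r=\xi_t$ and use the orthogonality of martingale differences.

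In the other two models, take $\xi_t^r=g(\theta_{r+1},Z_t)-\nabla f(\theta_{r+1})$. Part (a) of Assumption 2 follows from (2) and Assumption 1.

**Model 2.** Let $\mathcal F_r$ be generated by $Z_0,\dots,Z_r$. Condition on it, fix a coordinate, and write $\xi_t^r=\phi(Z_t)$. Then $|\phi|\le\sigma$ and $\pi\phi=0$.

Put $b_k=2^{-\lfloor k/\tau\rfloor}$, so that $\sum_{k\ge0}b_k=2\tau$ and $\sum_{k\ge0}kb_k\le4\tau^2$. Every bounded $\psi$ satisfies $|\mathcal P^k\psi-\pi\psi|\le2b_k\sup|\psi|$. In particular $|\mathcal P^k\phi|\le2\sigma b_k$, and summing over $k>B$ proves (c).

The stationary autocovariances satisfy $|c_k|\le2\sigma^2b_{|k|}$, so $s_r^2=\sum_{k\in\mathbb Z}c_k\le8\tau\sigma^2$. Under stationarity, a sum over $I$ has second moment

$$|I|s_r^2-\sum_{k\in\mathbb Z}\min\{|I|,|k|\}c_k\le|I|s_r^2+16\tau^2\sigma^2.$$

For $j\ge1$ and $k\ge0$, taking $\psi=\phi\,\mathcal P^k\phi$ gives

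$$\big|\mathbb E_r[\phi(Z_{r+j})\phi(Z_{r+j+k})]-c_k\big|\le4\sigma^2b_jb_k.$$

Conditioning thus adds at most $32\tau^2\sigma^2$ to the second moment. Since $48\le7^2$, part (b) follows.

**Model 3.** The frozen noise sums to zero over a full epoch. Its sum over part of an epoch is at most $n\sigma/2$ in absolute value, because either that part or its complement has at most $n/2$ terms. An interval consists of full epochs and at most two partial ones. This proves (b) and (c). ∎

### B.5 Proof of Theorem 2

We combine Lemma 2 with the descent identity used by Guo et al. (2021) and Wang et al. (2021). Take $B=\lceil H\rceil\le2H$, and let every $\rho_i$ equal $\rho=\alpha BL_0\le\sqrt\epsilon/162$. Put

$$U_0=\mathbb E\sum u_{t,i}^2,\qquad Q=\Delta/\alpha+\rho U_0,\qquad X=\mathbb E\sum(m_{t,i}-h_{t,i})^2.$$

By (9) and Lemma 2,

$$X\le162\rho Q+8T\|\nu\|_2^2\le\sqrt\epsilon\,Q+8T\|\nu\|_2^2.$$

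Use $2hu=(h^2+m^2-(m-h)^2)/\sqrt v$, the bound $v\ge\epsilon$ and Lemma 2(i):

$$\mathbb E\sum\frac{h_{t,i}^2}{\sqrt{v_{t,i}}}+\sqrt\epsilon\,U_0\le2Q+\frac X{\sqrt\epsilon}\le3Q+\frac{8T\|\nu\|_2^2}{\sqrt\epsilon}.$$

Since $3\rho\le\sqrt\epsilon/2$,

$$\mathbb E\sum\frac{h_{t,i}^2}{\sqrt{v_{t,i}}}+\frac{\sqrt\epsilon}2U_0\le W:=\frac{3\Delta}\alpha+\frac{8T\|\nu\|_2^2}{\sqrt\epsilon}.$$

Consequently $Q\le W$ and $X\le2\sqrt\epsilon\,W$.

Fix a coordinate. If $N_t(m-h)\le G$, then $\sqrt{v_t}\le\lambda+2G$. Otherwise $h_t^2\le G^2<N_t(m-h)^2$. In both cases,

$$h_t^2\le(\lambda+2G)\frac{h_t^2}{\sqrt{v_t}}+N_t(m-h)^2.$$

Summing, and using (11) and $\sqrt\epsilon\le\lambda$, gives

$$\mathbb E\sum h_{t,i}^2\le(\lambda+2G)W+X\le3(\lambda+G)W.$$

Dividing by $T$ completes the proof. ∎
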